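# Online Resource Allocation with an Unknown Number of Demand Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation when click-through rates are unknown, arrival rates change over time, and only the total demand of each customer type is given. Suppose the arrival process consists of $K$ stationary segments. We give one algorithm, which knows neither $K$ nor the segments, that earns
$$\big(1-(1-1/K)^K\big)\,\mathrm{OPT}-\tilde O(\sqrt T)$$
for every $K$. The ratio is optimal for each $K$, even among algorithms that are told the entire arrival sequence. The main ingredient is a new result on multi-stage fractional AdWords and vertex-weighted matching, where the known optimal algorithms need the number of stages in advance. We construct a single price rule that is optimal for every number of stages, provided it recognizes the last stage when that stage arrives. With twenty or more stages, even this is unnecessary.

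## 1. Introduction

A platform can often forecast how many customers of each type it will see in a season. It is harder to forecast when they will come and what they will click on. Zhang, Qin and Chou (2024) introduced a model of this situation. They sought an algorithm with sublinear regret under stationary arrivals and the optimal competitive ratio (CR) under arbitrary arrivals.

Many seasons lie between these extremes: demand shifts a few times, and the number of shifts is not known beforehand. We determine the best CR for each number of shifts, and show that one algorithm attains all of these ratios at once.

Section 1.1 states our contributions and Section 1.2 discusses earlier work. Section 2 gives the model. Section 3 presents the algorithm and its guarantees, Section 4 compares them with earlier ones, and Section 5 concludes. Complete proofs are in the appendices.

### 1.1 Basic Setup and Contributions

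#### 1.1.1 Basic setup

There are $n$ resources, $L$ customer types and $T$ periods. Resource $i$ has revenue $r_i\in(0,1]$ and capacity $c_i>0$. The customer in period $t$ has type $j$ with probability $\mu^t_j$, independently across periods. If offered resource $i$, she clicks with probability $f_{ij}$. The totals $\lambda_j=\sum_t\mu_j^t$ are known, while $\mu$ and $f$ are unknown. Throughout,
$$\Gamma_K=1-(1-1/K)^K .$$
This sequence decreases from $\Gamma_1=1$ to $1-1/e$.

#### 1.1.2 Main Contributions

**The Optimal CR for Every Number of Shifts.** If the arrivals have $K$ stationary segments, our algorithm earns at least $\Gamma_K\mathrm{OPT}-\tilde O(L^{5/2}\sqrt{nT})$ (Theorem 3.1). No algorithm has a better ratio for any $K$ (Theorem 3.2). The cases $K=1$ and $K=T$ give the best-of-both-worlds guarantee. We assume nothing about the lengths of the segments, the sizes of the shifts, or the form of $f$.

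**Multi-Stage Allocation without the Number of Stages.** Feng and Niazadeh (2025) proved that $\Gamma_K$ is the optimal CR when demand arrives in $K$ batches and $K$ is known. We show that advance knowledge of $K$ does not improve the optimal ratio (Theorem 3.3). This holds for fractional AdWords, vertex-weighted matching, and general convex sets of feasible allocations.

**A Reduction from Learning to Batches.** We use the known totals to group individual customers into batches and to recognize the last batch. Each additional batch is charged to a shift in demand, and learning $f$ costs only $\tilde O(\sqrt T)$.

### 1.2 Literature Review

**Allocation with Learning under Non-Stationary Arrivals.** Cheung et al. (2022) combine optimistic estimates with inventory balancing. They obtain the ratio $1-1/e$, with square-root additive loss, for adversarial arrivals. Lyu and Cheung (2023) study bandits with knapsacks given advice on total demand. Feng, Jiang and Wang (2026) obtain sublinear regret from one historical sample per period, when rewards are seen before each decision.

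Our model is that of Zhang et al. (2024), from whom we also take the idea of monitoring an optimistic plan and abandoning it when a test fails. Their Theorem 3.1 states $\tilde O(\sqrt T)$ regret for stationary arrivals. For general arrivals and large capacities, it states $\mathrm{OPT}\le(1+\frac e{e-1})\mathbb E[\mathrm{ALG}]+\tilde O(\sqrt T)$. Their introduction describes this as the ratio $1-1/e$, but the inequality gives $(e-1)/(2e-1)\approx0.387$. Their additive term depends on the size of a parameter set and not on $L$, so it is not comparable with ours.

Without a forecast, no algorithm for weighted budgeted allocation is both $(1-1/e)$-competitive and near-optimal in random order (Mirrokni et al., 2012).

**Online and Multi-Stage Allocation.** The ratio $1-1/e$ for AdWords is due to Mehta et al. (2007), and its primal-dual analysis to Buchbinder et al. (2007). The closest work to ours is Feng and Niazadeh (2025). We borrow their regularized stage programs, the form of their one-step inequality, and the nested structure of their hard instance. Their price in stage $k$ at load $x$ is $1-(1-\frac{1-x}{K-k})^{K-k}$, which depends on $K$. Lindermayr et al. (2026) add predictions, and also need $K$ for their finite-$K$ guarantees.

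Banerjee et al. (2026) show that water-filling is minimax optimal for many symmetric objectives at once. Our difficulty comes from unequal weights and bids. Notice of the end of the horizon has been studied for online conversion (Wang et al., 2025). In stochastic allocation, an unknown horizon can worsen the CR by an unbounded factor (Balseiro et al., 2022). To our knowledge, no earlier algorithm for weighted allocation attains $\Gamma_K$ for all $K$ simultaneously.

## 2. Model

In each period the algorithm sees the customer's type, offers at most one resource, and observes whether she clicks. Its revenue is
$$\mathrm{ALG}=\sum_i r_i\min\{c_i,\ \text{number of clicks on } i\}.$$
As in Cheung et al. (2022), an exhausted resource may still be offered, but its clicks earn nothing.

### 2.1 Measuring Non-Stationarity

The number of *segments* is $K=1+|\{t<T:\mu^t\ne\mu^{t+1}\}|$. Every arrival process, including every deterministic sequence, has $K\le T$.

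### 2.2 The Multi-Stage Problem

We also use a full-information problem with weights $\omega_i>0$. In stage $k=1,\dots,K$, a nonempty compact convex set $C_k\subset\mathbb R^n_+$ is revealed, and the algorithm chooses $z^k\in C_k$. The sets may depend on earlier choices. The value is
$$\sum_i\omega_i\min\Big\{1,\sum_k z_i^k\Big\},$$
and the benchmark is the best choice from $C_1,\dots,C_K$ in hindsight.

The algorithm does not know $K$. It has *notice* if it is told, when $C_K$ is revealed, that this stage is the last.

For AdWords and vertex-weighted matching, $C_k$ is the set of normalized loads obtained by fractionally allocating batch $k$. Free disposal with finitely many price levels is also a special case, with one resource for each advertiser and price level.

### 2.3 The Benchmark

For $m\in\mathbb R_+^L$, let
$$V(m)=\max\Big\{\sum_i r_i\min\big\{c_i,\sum_j f_{ij}s_{ij}\big\}\ :\ s\ge0,\ \sum_i s_{ij}=m_j\ \ \forall j\Big\}.$$
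The function $V$ is nondecreasing, concave and 1-Lipschitz in $\ell_1$, and $V(0)=0$. We set $\mathrm{OPT}=V(\lambda)$. By Jensen's inequality, this bounds the expected revenue of any policy, even one that knows $f$ and the arrival sequence.

## 3. Algorithm and Analysis

### 3.1 The PACE Algorithms

**Prices.** Let $\Lambda(a)=-\log(1-a)/a$, with $\Lambda(0)=1$, and let
$$w(u,a)=(1-a)\big(e^{u\Lambda(a)}-1\big).$$
For $k\ge1$ and $0\le x<1$, define
$$W_k(x)=\max\{1-x,\ w(1-x,\,x/k)\},\qquad P_k(x)=\exp\Big(-\int_0^x\frac{dv}{W_k(v)}\Big).$$
Set $P_k(x)=0$ for $x\ge1$.

The formula has the following motivation. A resource with load $x$ after $k$ stages has been filling at pace $x/k$, and at that pace it would be full after $k/x$ stages. We give its price the logarithmic slope of the Feng–Niazadeh price for the horizon $k/x$. Different resources thus act on different guesses of the horizon.

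> **Algorithm 1 (PACE, for the multi-stage problem).** In stage $k$, let $X=\sum_{l<k}z^l$.
>
> - If the stage is announced as the last, choose $z^k\in C_k$ to maximize $\sum_i\omega_i\min\{1,X_i+z_i\}$.
> - Otherwise, choose $z^k\in C_k$ to maximize the concave function $\sum_i\omega_i\int_0^{X_i+z_i}P_k(v)\,dv$.

**Estimates.** The learning algorithm uses the parameters
$$\ell=\lceil6\log(2nLT)\rceil,\quad \Delta=\sqrt{n\ell T},\quad N_0=\lceil L^{3/2}\Delta\rceil,\quad B=500\Delta,\quad \varepsilon=\frac1{32L^2},\quad D=\frac{4000L\ell}{\varepsilon}.$$
We assume $T\ge16nL^2\ell$, since otherwise Theorem 3.1 is trivial.

Let $A_j$ count the type-$j$ arrivals so far. Let $N_{ij}$ count the offers of $i$ to type $j$, and let $\hat f_{ij}$ be their click frequency. The optimistic estimate $\bar f_{ij}$ is the largest $g\in[0,1]$ satisfying
$$|g-\hat f_{ij}|\le\sqrt{g\ell/N_{ij}}+\ell/N_{ij}.\tag{1}$$

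**Tickets.** Planned offers are stored as real balances $U_{ij}\ge0$, called tickets, which start at zero. Write $U_j=\sum_iU_{ij}$. By default, a type-$j$ customer is offered any $i$ with $U_{ij}\ge1$, and $U_{ij}$ decreases by one. If there is no such $i$, she is *rejected*.

> **Algorithm 2 (PACE with Learning).** Create $T$ copies of PACE with weights $\omega_i=r_ic_i$. Mark every type *open*. Proceed in rounds.
>
> **1. Sample.** For the next $N_0$ customers of open types, offer the resources in rotation, separately for each type, without using tickets. Let $\alpha_j$ be the number of these customers of type $j$. Call $j$ *frequent* if $\alpha_j\ge2n\ell$.
>
> **2. Set quotas.** Put $U_j^0=U_j$, $\rho_j=(\lambda_j-A_j-U_j)^+$, and
> $$H=\min_{j\text{ frequent}}\frac{(\lambda_j-A_j)^++\Delta}{\alpha_j}.$$
> Let $m_j=\min\{\rho_j,72H\alpha_j\}$ for frequent $j$, and $m_j=0$ otherwise. The round is *final* if $\rho_j-m_j\le B$ for all open $j$.
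>
> **3. Plan.** Set $I_{ij}=0$ for all pairs. For each copy in turn, do the following.
>
> - (a) While some pair has $I_{ij}>DN_{ij}$, make a *query*: wait for the next type-$j$ customer and offer her $i$, using a ticket. Skip (a) if an earlier round was abandoned.
> - (b) Give the copy one stage, announced as the last exactly when the round is final. Its feasible vectors are $z_i=\sum_j\bar f_{ij}s_{ij}/c_i$, where $s\ge0$ and $\sum_is_{ij}=m_j$. For the chosen plan $s$, add $s_{ij}/T$ to both $I_{ij}$ and $U_{ij}$.
>
> *Test.* After each period spent in this step, let $\theta$ be the fraction of copies already run. *Abandon* the round if some open type $j$ has had more than $\varepsilon\theta(m_j+U^0_j)+B$ arrivals since Step 2. To do so, replace each $U_{ij}$ by $(U_{ij}-I_{ij})^+$, undo this round's stage in all copies, and start a new round.
>
> **4. Serve.** The round is now *completed*. Close every open type with $m_j=\rho_j$. If the round is final, follow the default rule until time $T$. Otherwise, follow it until more than $LB$ customers of open types have been rejected in this step, and then start a new round.

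A query always has a ticket available, because $I_{ij}>DN_{ij}\ge N_{ij}+1$. After an abandonment, Step 3 takes no time. Hence at most one round is abandoned.

### 3.2 Performance Guarantees of PACE

**Theorem 3.1.** *For every $f$ and every arrival process with $K$ segments, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{ALG}]\ \ge\ \Gamma_{\min\{K,L+1\}}\,\mathrm{OPT}-O\big(L^{5/2}\sqrt{nT}\,\log(2nLT)\big).$$
*The implied constant is absolute.*

**Theorem 3.2.** *Fix $K\ge2$, and let $L=K$ and $n=K^{K-1}$. For every multiple $T$ of $n$ and every policy, some instance with $K$ segments has $\mathrm{OPT}=T$ and $\mathbb E[\mathrm{ALG}]\le\Gamma_KT$. This holds even if the policy knows the arrival sequence.*

The order $\sqrt T$ is also necessary. The case $K=L=1$ with $c_i=T$ contains the stochastic multi-armed bandit, whose minimax regret is $\Omega(\sqrt{nT})$ for $2\le n\le T$ (Auer et al., 2002).

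**Theorem 3.3.** *Consider any multi-stage instance with $K$ stages.*

1. *With notice, PACE is $\Gamma_K$-competitive for every $K\ge1$.*
2. *Without notice, PACE is $\Gamma_K$-competitive for every $K\ge20$, and $\Gamma_{K+1}$-competitive for every $K\ge1$.*

No algorithm exceeds $\Gamma_K$, even when it knows $K$ (Feng and Niazadeh, 2025).

### 3.3 Proof Sketch of Theorem 3.1

Multiplying all prices in one stage by a constant does not change the decision in that stage. The analysis may therefore choose these constants after $K$ is known. For $0\le h\le1/(k+1)$, put
$$\pi_k(h)=1-e^{-(1-kh)\Lambda(h)},\qquad p_k^h(x)=\pi_k(h)\,\frac{P_k(x)}{P_k(kh)}.$$
The central step is to show that the same functions $P_k$, rescaled in this way, satisfy the one-step inequalities for every horizon.

**Proposition 3.4.** *Let $K\ge2$ and $p_k=p_k^{1/K}$. For $0\le x\le y\le1$ and $\delta=y-x$:*

- *(a)* $\Gamma_K\le y+(1-y)p_1(y)$;
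- *(b)* $p_{k-1}(x)\le\delta+(1-\delta)p_k(y)$ *for* $2\le k\le K-1$;
- *(c)* $p_{K-1}(x)\le1-x$.

Inequality (b) is tight at $(x,y)=(\frac{k-1}K,\frac kK)$ for every $K$, so no loss can be allowed in its proof. We consider a worst violation. If the resource is ahead of pace $1/K$, we reach a contradiction by varying its load. If it is behind, we vary the horizon, treated as a real number. Theorem 3.3 then follows by dual fitting.

For Theorem 3.1, we show that every abandoned round and every completed non-final round contains a shift. Each copy of PACE therefore sees at most $K$ stages, and the tickets implement the average of the copies. The queries keep the total estimation error at $\tilde O(\sqrt T)$. An abandonment costs a factor $(1-\varepsilon)^2$, but it uses up a shift without creating a stage. The gap between consecutive values of $\Gamma$ pays for this loss.

## 4. Numerical Comparison

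The table lists guaranteed ratios for large capacities, ignoring additive terms. These are evaluations of the bounds; we report no simulations.

| Segments $K$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Cheung et al. (2022), no totals | .632 | .632 | .632 | .632 | .632 | .632 |
| Zhang et al. (2024), Theorem 3.1 | 1 | .387 | .387 | .387 | .387 | .387 |
| This paper (optimal) | 1 | .750 | .704 | .672 | .651 | .632 |

A two-stage example shows that the earlier prices do not give Theorem 3.3. Suppose the first stage uses a strictly decreasing price $P$, positive on $[0,1)$. Fix $x\in(0,1)$ and take
$$\omega=\Big(1,\ \frac{2(1-x)P(x)}{P(1/2)}\Big),\qquad C_1=\Big\{\Big(s,\frac{1-s}{2(1-x)}\Big):0\le s\le1\Big\},\qquad C_2=\{(0,1)\}.$$
The rule chooses $s=x$ and earns $x+\omega_2$, while the optimum is $1+\omega_2$. The ratio $3/4$ therefore requires
$$\frac1{1-x}+\frac{2P(x)}{P(1/2)}\ge4\quad\text{for all }x.$$
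Equality holds at $x=1/2$, so a differentiable price must satisfy $P'(1/2)=-2P(1/2)$. Our $P_1$ does. The classical price $1-e^{x-1}$ does not, and neither does the Feng–Niazadeh price for any horizon $K\ge3$.

## 5. Conclusion

With known demand totals and unknown click-through rates, the optimal CR for $K$ stationary segments is $1-(1-1/K)^K$. One algorithm attains it for all $K$, with $\tilde O(\sqrt T)$ additive loss.

Two questions remain open. The first is whether the polynomial dependence on $L$ can be replaced by the complexity of a model class. The second is whether notice can also be dropped for $2\le K<20$.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Balseiro, S., Kroer, C., and Kumar, R. Online resource allocation under horizon uncertainty. arXiv:2206.13606, 2022.
- Banerjee, S., Deo-Campo Vuong, R., and Kleinberg, R. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.
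- Buchbinder, N., Jain, K., and Naor, J. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.
- Cheung, W. C., Ma, W., Simchi-Levi, D., and Wang, X. Inventory balancing with online learning. *Management Science*, 2022.
- Feng, Y., Jiang, J., and Wang, Y. Non-stationary online resource allocation: learning from a single sample. arXiv:2602.18114, 2026.
- Feng, Y. and Niazadeh, R. Batching and optimal multistage bipartite allocations. *Management Science*, 2025.
- Lindermayr, A., Megow, N., and Paul, L. Consistency-robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837, 2026.
- Lyu, L. and Cheung, W. C. Bandits with knapsacks: advice on time-varying demands. *ICML*, 2023.
- Mehta, A., Saberi, A., Vazirani, U., and Vazirani, V. AdWords and generalized online matching. *J. ACM*, 2007.
- Mirrokni, V., Oveis Gharan, S., and Zadimoghaddam, M. Simultaneous approximations for adversarial and stochastic online budgeted allocation. *SODA*, 2012.
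- Wang, Y., Nourmohammadi Sigaroudi, H., Sun, B., Ardakanian, O., and Tan, X. Knowing when to stop matters: a unified algorithm for online conversion under horizon uncertainty. arXiv:2502.03817, 2025.
- Zhang, X., Qin, H., and Chou, M. C. Online resource allocation with non-stationary customers. *ICML*, 2024.

## A. Appendix: Technical Lemmas

Let $\nu(a)=(1-a)\Lambda'(a)$. Then
$$\Lambda(a)=\sum_{j\ge0}\frac{a^j}{j+1},\qquad \nu(a)=\sum_{j\ge0}\frac{a^j}{(j+1)(j+2)},\qquad \Lambda+a\Lambda'=\frac1{1-a}.$$
Comparing coefficients gives
$$\nu-\tfrac12\le\tfrac13(\Lambda-1),\qquad (1-a)\nu\le\tfrac12-\tfrac a3,\qquad \Lambda\ge\frac1{1-a/2}.\tag{2}$$
We also use $\Lambda(\frac12)=\log4$, $\nu(\frac12)=2-2\log2<\frac58$, and $\nu(\frac13)=3-6\log\frac32<0.57$.

For $a>0$, the function $w(\cdot,a)$ is convex, with $w(0,a)=0$ and $w(a,a)=a$. Hence $W_k(x)=w(1-x,x/k)$ for $x\le k/(k+1)$, and $W_k(x)=1-x$ beyond that point. It follows that $P_k(x)/(1-x)$ is nondecreasing, and constant for $x\ge k/(k+1)$. In particular, $P_k$ is continuous at $1$.

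Since $\log(1-\pi_k)=-\Lambda(h)-k\log(1-h)$, we have, for $k\geq 1$ and $0\le h\le1/(k+1)$,
$$\pi_{k-1}=h+(1-h)\pi_k,\qquad W_k(kh)=\frac{(1-h)\pi_k}{1-\pi_k},\qquad \pi_k'=-\frac{(1-\pi_k)(k-\nu)}{1-h}.\tag{3}$$
Here $\pi_0(1/K)=\Gamma_K$. For $x<1$ it follows that
$$\partial_h\log p_k^h(x)=\frac{\pi_k'}{\pi_k}+\frac k{W_k(kh)}=\Lambda'(h)\,\frac{1-\pi_k}{\pi_k}>0.\tag{4}$$
Since $\pi_k(\frac1{k+1})=\frac1{k+1}$, the monotonicity of $P_k(x)/(1-x)$ gives
$$p_k^h(x)\le p_k^{1/(k+1)}(x)\le1-x.\tag{5}$$

**Lemma A.1.** *For $u\in[0,1]$ and $a\in[0,\frac12]$, we have $-\partial_aw(u,a)\ge0.35u$. Consequently, $W_k(y)\le(e-1)(1-y)$.*

*Proof.* We have $-\partial_aw=e^{u\Lambda}(1-u\nu)-1$. Since $1-u\nu\ge\frac38$, (2) gives
$$e^{u(\Lambda-1)}(1-u\nu)\ge1-u\nu+\tfrac38u(\Lambda-1)\ge1-u/2.$$
Thus $-\partial_aw\ge e^u(1-u/2)-1$. This function is concave on $[0,1]$ and vanishes at $0$, so it is at least $(e/2-1)u\ge0.35u$. Finally, $w(u,a)\le w(u,0)=e^u-1\le(e-1)u$. ∎

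**Lemma A.2.** *Let $k\ge1$, $0\le h\le1/(k+1)$ and $x\in[0,1)$. Suppose that $y<1$ minimizes $\delta+(1-\delta)p_k^h(y)$ over $y\in[x,1]$, where $\delta=y-x$. Put $b=y/k$, $p=p_k^h(y)$ and $q=1-p$. Then*
$$(1-\delta)p\le qW_k(y),\quad\text{with equality if }\delta>0.\tag{6}$$
*Moreover, $\delta-b$ has the same sign (positive, zero or negative) as $h-b$.*

*Proof.* The derivative in $y$ is $q-(1-\delta)p/W_k(y)$. This gives (6), and hence $q>0$.

If $b>1/(k+1)$, then $p\le1-y=W_k(y)$ by (5). So either $\delta=0$, or $1-\delta\ge q\ge y$. In both cases $\delta\le1-y<b$, as required.

Now let $b\le1/(k+1)$, and put $d=1-qW_k(y)/p$. Then (6) says that $\delta=\max\{d,0\}$. By (4), $p-\pi_k(b)$ has the sign of $h-b$. By (3), $W_k(y)=(1-b)\pi_k(b)/(1-\pi_k(b))$, so $d-b$ also has this sign. The same then holds for $\delta-b$, because $b>0$ whenever $h<b$. ∎

**Lemma A.3.** *Let $k\ge2$, $0\le x\le y<1$ and $\delta=y-x\le y/k$. Then*
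$$W_{k-1}(x)\le\delta+\frac{W_k(y)}{1-\delta}.$$

*Proof.* If $x\ge(k-1)/k$, the left side is $\delta+(1-y)$ and the claim is immediate. If $x=0$, then $y=0$ and both sides equal $e-1$.

Otherwise put $a=x/(k-1)$, $b=y/k$ and $u=1-y$. Since $kb=(k-1)a+\delta$, we have $\delta\le b\le a\le\frac12$ and
$$\delta(a-\delta)=k\delta(a-b)\le(1-u)(a-b).\tag{7}$$

Let $g(v)=(1-v)e^{v\Lambda(a)}$. The quadratic $1+\Lambda'(a)v(a-v)$ agrees with $g$ at $0$ and $a$, and has the same derivative at $a$. On $[0,a]$,
$$g'''(v)=\Lambda(a)^2e^{v\Lambda(a)}\big((1-v)\Lambda(a)-3\big)<0.$$
The Hermite remainder $g'''(\xi)\,\delta(\delta-a)^2/6$ is therefore nonpositive, so $g(\delta)-1\le\Lambda'(a)\delta(a-\delta)$. Using $W_{k-1}(x)=w(u+\delta,a)$, we obtain
$$\begin{aligned}(1-\delta)\big(W_{k-1}(x)-\delta\big)&=w(u,a)+(1-a)(g(\delta)-1)e^{u\Lambda(a)}-\delta(a-\delta)\\&\le w(u,a)+\delta(a-\delta)\big(\tfrac58\,4^u-1\big).\end{aligned}$$

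We claim that $(1-u)(\frac584^u-1)\le0.35u$.

- On $[0,\frac12]$, the bound $4^u\le1+2u$ reduces this to $10u^2-10.2u+3\ge0$.
- On $[\frac12,1]$, the bound $4^u\le4u$ reduces it to $2.5u^2-3.15u+1\ge0$.

Both quadratics have negative discriminant, which proves the claim. By (7) and Lemma A.1,
$$(1-\delta)\big(W_{k-1}(x)-\delta\big)\le w(u,a)+0.35u(a-b)\le w(u,b)\le W_k(y).\qquad∎$$

**Lemma A.4.** *Let $k\ge2$ and $0\le y/k<h\le1/(k+1)$, and suppose that $p=p_k^h(y)\le1-1/e$. Then*
$$\frac1{(1-p)W_k(y)}-\frac1p<\zeta(h),\qquad\text{where }\ \zeta(s)=\frac s{(1-s)\pi_k(s)}.$$

*Proof.* For $s\in[y/k,h]$, write $p=p_k^s(y)$, $q=1-p$, $\pi=\pi_k(s)$ and $W=W_k(y)$. By (4) and $y\le ks$, we have $\pi\le p\le1-1/e$. Define
$$G(s)=\frac1{qW}-\frac1p-\zeta(s).$$
By (3), $G(y/k)=0$. It suffices to show that $G'<0$ at every zero of $G$.

Put $\eta=\Lambda'(s)(1-\pi)/\pi$. From (3) and (4),
$$G'=\eta\Big(\frac p{q^2W}+\frac1p\Big)-\zeta',\qquad \zeta'=\frac1{(1-s)^2\pi}+\frac{k\zeta(1-\pi)}{(1-s)\pi}-\zeta\eta.$$
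At a zero, substitute $1/(qW)=\zeta+1/p$ to get
$$\frac{(1-s)^2\pi^2}{1-\pi}\,G'=Q(p)-\Big(\frac\pi{1-\pi}+ks\Big),\qquad Q(p)=\nu(s)\Big(\frac s{1-p}+\frac{(1-s)\pi}{p(1-p)}\Big).$$
By (2),
$$ks=1+\frac{\log(1-\pi)}{\Lambda(s)}\ge1+\log(1-\pi)+\frac{s\pi}2.$$
It therefore suffices to prove
$$Q(p)-\frac{s\pi}2<\chi(\pi),\qquad \chi(\pi)=\frac1{1-\pi}+\log(1-\pi).$$
As $Q$ is convex, we need only check the endpoints of $[\pi,1-1/e]$. Recall that $s\le\frac13$.

At $p=\pi$, we have $Q=\nu/(1-\pi)\le0.57/(1-\pi)$. This is less than $\chi(\pi)$ because $-(1-\pi)\log(1-\pi)\le1/e<0.43$.

At $p=1-1/e$, we use (2), $e\nu\le1.55$ and $4.30<e^2/(e-1)<4.31$ to get
$$Q-\frac{s\pi}2\le2.16\pi+s(1.55-1.93\pi)\le0.517+1.517\pi<0.57+1.44\pi.$$
The last two steps use $\pi<0.64$. The function $\chi$ is convex, and its tangent at $4/9$ is $1.16-\log1.8+1.44\pi$, which exceeds $0.57+1.44\pi$. ∎

**Lemma A.5.** *For $K\ge20$, $0\le x\le y\le1$ and $\delta=y-x$,*
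$$p_{K-1}^{1/K}(x)\le\delta+(1-\delta)P_K(y).$$

*Proof.* Let $\psi(u)=u-\frac14\big((u-\frac1{20})^+\big)^2$. We first show that $W_k(1-u)\psi'(u)\ge\psi(u)$ for $k\ge19$. This is clear for $u\le\frac1{20}$. For larger $u$, put $b=(1-u)/k\le\frac1{20}$ and $v=u-\frac1{20}$. The binomial series, with a limit when $b=0$, gives
$$w(u,b)=(1-b)^{1-u/b}-(1-b)\ge u+\tfrac12u(u-b)\ge u(1+v/2).$$
Multiplying by $\psi'(u)=1-v/2$ gives at least $u-uv^2/4\ge\psi(u)$.

Thus $P_k(1-u)/\psi(u)$ is nonincreasing in $u$. Comparing with $u\to0$ and with $u=1$ gives
$$p_{K-1}^{1/K}(1-u)\le\psi(u),\qquad P_K(1-u)\ge\frac{\psi(u)}{\psi(1)}\ge\frac{u-\beta u^2}{1-\beta}\ge u+\frac{u(1-u)}4,$$
where $\beta=\frac14(\frac{19}{20})^2>\frac15$. Now put $u=1-y$ and $v=u+\delta\le1$. It remains to prove
$$v-u\delta+\tfrac14u(1-u)(1-\delta)\ge\psi(v).$$

If $v\le\frac15$, then $\frac14(1-u)(1-\delta)\ge\frac15\ge\delta$, so the left side is at least $v$.

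If $v>\frac15$, let $d=|u-\delta|$. Then $u\delta=(v^2-d^2)/4$, $u\ge(v-d)/2$, and $(1-u)(1-\delta)\ge(1-d^2)/4$. The left side is therefore at least
$$v-\frac{v^2}4+\frac{v+7d^2-d}{32}\ \ge\ v-\frac{v^2}4+\frac v{32}-\frac1{896}\ \ge\ v-\frac{v^2}4+\frac v{40}\ \ge\ \psi(v).\qquad∎$$

## B. Appendix: Omitted Proofs from Section 3

### B.1 Proof of Proposition 3.4

Part (c) is (5).

For (a), minimize $y+(1-y)p_1(y)$ over $[0,1]$. The value at $y=1$ is $1$. At any other minimizer, Lemma A.2 applies with $\delta=b=y$ and forces $y=1/K$. The value there is $\Gamma_K$ by (3).

We prove (b) for $p^h_{k-1}$ and $p_k^h$, for every real $h\in[0,1/(k+1)]$. Write $a=x/(k-1)$, $b=y/k$, $p=p_k^h(y)$ and $q=1-p$. Since $kb=(k-1)a+\delta$, the number $b-a$ has the sign of $\delta-b$. By (5), a violation must have $y<1$. If $y$ is also a minimizer as in Lemma A.2, then exactly one of the following holds:
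$$a<b<h\ \text{ and }\ \delta>b;\qquad a=b=h=\delta;\qquad a>b>h\ \text{ and }\ \delta<b.\tag{8}$$

**Case 1: $a\ge h$.** Fix $h$ and minimize
$$\Psi(x,y)=p+\delta q-p_{k-1}^h(x)$$
over the compact set $(k-1)h\le x\le y\le1$. Suppose the minimum is negative.

The second alternative in (8) gives $\Psi=0$ by (3), so the third holds. We may therefore translate $x$ and $y$ together in either direction. The derivative along this translation vanishes, which gives
$$\frac{(1-\delta)p}{W_k(y)}=\frac{p_{k-1}^h(x)}{W_{k-1}(x)}=:\sigma>0.$$
By (6), $\delta q=\delta\sigma$. Hence
$$\Psi=\sigma\Big(\frac{W_k(y)}{1-\delta}+\delta-W_{k-1}(x)\Big).$$
This is nonnegative by Lemma A.3, a contradiction.

**Case 2: $a<h$.** Rename the given parameter $h_0$. Fix $x$ and minimize
$$F(y,h)=\frac{\delta+(1-\delta)p_k^h(y)}{p_{k-1}^h(x)}$$
over $y\in[x,1]$ and $h\in[a,h_0]$. Suppose the minimum is less than $1$.

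Case 1 excludes $h=a$, so the first alternative in (8) holds. Then $\delta>0$ and $(1-\delta)p=qW_k(y)$. By Lemma A.1 and $\delta\le y$, we get $p/q\le e-1$, that is, $p\le1-1/e$. Lemma A.4 now gives
$$\xi:=\frac\delta{(1-\delta)p}=\frac1{qW_k(y)}-\frac1p<\zeta(h).$$
By (3), $\frac{1-\pi_{k-1}}{\pi_{k-1}}=\frac{1-\pi_k}{\pi_k}\cdot\frac1{1+\zeta(h)}$. So (4) yields
$$\partial_h\log F=\Lambda'(h)\,\frac{1-\pi_k}{\pi_k}\Big(\frac1{1+\xi}-\frac1{1+\zeta(h)}\Big)>0.$$
Decreasing $h$ is feasible and lowers $F$, a contradiction. ∎

### B.2 Proof of Theorem 3.3

Let $X^k=\sum_{l\le k}z^l$, $x_i^k=\min\{1,X_i^k\}$ and $\delta_i^k=x_i^k-x_i^{k-1}$.

**With notice.** The case $K=1$ is immediate, so let $K\ge2$. For $k<K$, set $g_i^k=p_k^{1/K}(x_i^k)$, which lies in $[0,1]$ by (5). Since $p_k^{1/K}$ is a positive multiple of $P_k$, first-order optimality gives
$$\sum_i\omega_ig_i^kz_i\le\sum_i\omega_ig_i^kz_i^k\qquad\text{for all }z\in C_k.\tag{9}$$
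In stage $K$, optimality gives (9) for some supergradients $g_i^K\in[0,1]$ of $\min\{1,\cdot\}$ at $X_i^K$. Here $g_i^K=1$ unless $x_i^K=1$, so
$$\delta_i^K+(1-\delta_i^K)g_i^K\ge1-x_i^{K-1}.$$

Put $g_i^0=\Gamma_K$. Proposition 3.4 now gives, for $1\le k\le K$,
$$g_i^{k-1}\le g_i^k+\delta_i^k(1-g_i^k).\tag{10}$$
Let $\beta_i=\sum_{k=1}^K\delta_i^k(1-g_i^k)$, a sum of nonnegative terms. Summing (10) shows that $\beta_i+g_i^k\ge\Gamma_K$ for every $k$.

Take any $\tilde z^k\in C_k$. For each $i$, scale the numbers $\tilde z_i^k$ down, if necessary, so that they sum to at most one. Weighting the last inequality by the scaled numbers gives
$$\Gamma_K\min\Big\{1,\sum_k\tilde z_i^k\Big\}\le\beta_i+\sum_kg_i^k\tilde z_i^k.$$
Multiply by $\omega_i$, sum over $i$, and apply (9). Whenever $X_i^k>1$ we have $g_i^k=0$, so $g_i^kz_i^k=g_i^k\delta_i^k$ always. Thus $\Gamma_K$ times the value of $\tilde z$ is at most
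$$\sum_i\omega_i\Big(\beta_i+\sum_kg_i^k\delta_i^k\Big)=\sum_i\omega_ix_i^K,$$
which is the value of PACE.

**Without notice.** For $K\ge20$, use $g_i^K=P_K(x_i^K)$ instead. Then (9) holds by first-order optimality, and Lemma A.5 gives (10) for $k=K$. The rest is unchanged. For arbitrary $K$, append an announced last stage $C_{K+1}=\{0\}$ and apply part 1. ∎

### B.3 Proof of Theorem 3.1

Let $R=L^{5/2}\ell\sqrt{nT}$. For an interval $J$ of periods, let $A_j(J)$ be the number of type-$j$ arrivals in $J$, and let $\mu_j(J)$ be its mean. Let $\mathcal E$ be the event that all of the following hold:

- $A_j(J)\le2\mu_j(J)+\ell$ and $\mu_j(J)\le2A_j(J)+\ell$, for all $j$ and $J$;
- $|A_j([T])-\lambda_j|\le\Delta$ for all $j$;
- $g=f_{ij}$ satisfies (1) for every pair and every positive sample size up to $T$.

The Chernoff, Hoeffding and Bernstein inequalities give $\mathbb P(\mathcal E^c)\le6nLT^2e^{-\ell/2}\le1/T$. Since $\mathrm{OPT}\le T$, it suffices to prove the bound on $\mathcal E$, which we now assume. In particular,
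$$0\le\bar f_{ij}-f_{ij}\le2\sqrt{\bar f_{ij}\ell/N_{ij}}+2\ell/N_{ij}.\tag{11}$$

Our assumption on $T$ gives $4nL\ell\le\Delta\le T/L$. Frequent types therefore make up at least half of each full sample. Hence
$$H\le\frac{T+L\Delta}{N_0/2}\le\frac{4T}{N_0},\qquad n\ell H\le\frac{4\Delta}{L^{3/2}}.\tag{12}$$

#### B.3.1 Charging rounds to shifts

**Lemma B.1.** *Suppose that a round has reached Step 2 by period $t$, and that the arrival distribution is constant from the start of the round through $t$. Then:*

1. *the round is not abandoned by period $t$;*
2. *its Step 4 does not trigger a new round by period $t$;*
3. *if $t=T$, the round is final.*

*Proof.* Let $\mu$ be the constant distribution and $\tau_0$ the duration of Step 1. In this proof, $A_j$ denotes its value at Step 2.

By $\mathcal E$, frequent types satisfy $\alpha_j/4\le\mu_j\tau_0\le3\alpha_j$, and other open types satisfy $\mu_j\tau_0\le5n\ell$. Let $J$ be an interval in the constant stretch, of length at most $\xi H\tau_0$. Then (12) gives
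$$A_j(J)\le\begin{cases}6\xi H\alpha_j+\ell&\text{for frequent }j,\\40\xi\Delta+\ell&\text{for other open }j.\end{cases}\tag{13}$$
For frequent $j$, the definitions in Step 2 give
$$m_j+U_j^0\ge\min\{(\lambda_j-A_j)^+,\ 72H\alpha_j\}\ge H\alpha_j-\Delta.\tag{14}$$

*Part 1.* When the $d$-th query for $(i,j)$ in this round starts, $N_{ij}\ge d$ and so $d<I_{ij}/D$. Thus at most $\theta m_j/D\le72\theta H\alpha_j/D$ queries have started for type $j$.

By $\mathcal E$, each such query lasts at most $\ell/\mu_j+1\le8\ell\tau_0/\alpha_j$ periods within the stretch. The time spent in Step 3 is therefore at most
$$576L\ell\theta H\tau_0/D\le\varepsilon\theta H\tau_0/6.$$
By (13) and (14), every open type passes the test.

*Part 2.* Let $\tau$ be the number of periods from Step 2 through $t$, and let $j^*$ attain the minimum in the definition of $H$. At most $H\alpha_{j^*}$ customers of type $j^*$ remain at Step 2, and $H\alpha_{j^*}\ge\Delta\ge\ell$. So $\mu_{j^*}\tau\le3H\alpha_{j^*}$, which gives $\tau\le12H\tau_0$.

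Apply (13) with $\xi=12$. In these $\tau$ periods, an open type that is not frequent has at most $481\Delta$ arrivals. A frequent type has at most
$$\min\{(\lambda_j-A_j)^++\Delta,\ 72H\alpha_j+\ell\}\le m_j+U_j^0+\Delta.$$
When a type-$j$ customer is rejected in Step 4, we have $U_j<n$, so more than $m_j+U_j^0-n$ customers of that type have used tickets since Step 2. Each open type therefore has at most $B$ rejections in Step 4.

*Part 3.* If $t=T$, then $\rho_j$ is at most $\Delta$ plus the number of type-$j$ arrivals after Step 2. By the bounds just proved, $\rho_j\le72H\alpha_j+2\Delta$ for frequent $j$, and $\rho_j\le482\Delta$ for other open $j$. In both cases $\rho_j-m_j\le B$. ∎

Let $\kappa$ be one plus the number of completed non-final rounds. By Lemma B.1, the arrival distribution changes within each such round, and within an abandoned round. Different rounds occupy disjoint intervals.

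Each completed round closes its type $j^*$, because $\rho_{j^*}\le H\alpha_{j^*}$. A round that closes all remaining open types is final. Hence there are at most $L+1$ rounds, and
$$\kappa\le\min\{K,L\},\qquad \kappa\le K-1\ \text{ if a round is abandoned}.\tag{15}$$

#### B.3.2 Counting tickets

If the horizon ends during Step 3, we withdraw that round's tickets and undo its stage for the analysis, without calling it abandoned. At most one round has tickets withdrawn. For each type $j$, define:

- $M_j$, the sum of the quotas $m_j$ over completed rounds;
- $Y_j$, the number of customers sampled in Step 1 or rejected;
- $E_j$, the tickets issued minus the tickets withdrawn in the withdrawn round, or $0$ if there is none.

Outside Step 3, these satisfy
$$A_j+U_j=M_j+E_j+Y_j,\qquad M_j+E_j\le\lambda_j.\tag{16}$$
The identity holds because using a ticket leaves $A_j+U_j$ unchanged. The inequality holds because a round adds at most $m_j\le\rho_j$ to $M_j+E_j$.

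**Lemma B.2.** *At the end of the horizon, $\sum_jU_j=O(R)$. If no round is abandoned, then $V(M)\ge\mathrm{OPT}-O(R)$. Otherwise, $V(M)\ge(1-\varepsilon)\mathrm{OPT}-O(R)$.*

*Proof.* We first bound $\sum_jY_j$.

- Each round samples at most $N_0$ customers.
- At a rejection of an open type $j$ in Step 3, more than $U_j^0+\theta m_j-n$ of its customers have used tickets since Step 2. The test therefore limits these rejections to $B+n+1$ per type and round.
- Step 4 of a non-final round rejects at most $LB+1$ customers of open types.
- Once type $j$ is closed, or a final round is completed, $A_j+U_j$ is at least $\lambda_j-B$ and never decreases. Each later rejection raises it by one and leaves it below $\lambda_j+\Delta+n$. So there are at most $B+\Delta+n$ such rejections.

Thus $\sum_jY_j=O(LN_0+L^2\Delta)=O(R)$. At the end, $A_j\ge\lambda_j-\Delta$, so (16) gives
$$U_j\le Y_j+\Delta,\qquad M_j\ge\lambda_j-\Delta-Y_j-E_j.$$

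It remains to bound $E_j$. It is at most the quota $m_j$ of the withdrawn round. It is also at most the number of type-$j$ arrivals in that round's Step 3. Suppose $m_j>0$, so that $\rho_j+U_j^0=\lambda_j-A_j$ at Step 2.

- If the round was abandoned, the test gives $E_j\le\varepsilon\lambda_j+B+1$.
- If the horizon ended first, all remaining type-$j$ customers arrived without failing the test. Then $\rho_j+U_j^0-\Delta\le\varepsilon(\rho_j+U_j^0)+B$, so $E_j\le\rho_j=O(\Delta)$.

The claims now follow from the properties of $V$ in Section 2.3. ∎

#### B.3.3 Revenue

If no final round was completed, give each copy an announced last stage $\{0\}$. Every copy has now run on a $\kappa$-stage instance with notice.

A plan for $M$ can be split among the stages in proportion to their quotas, and $\bar f\ge f$. Each copy's offline optimum is therefore at least $V(M)$. Let $\bar v_i$ be the average over copies of $\sum_{\text{stages}}\sum_j\bar f_{ij}s_{ij}$. Theorem 3.3 and concavity give
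$$\sum_ir_i\min\{c_i,\bar v_i\}\ge\Gamma_\kappa V(M).\tag{17}$$

Let $S_{ij}$ be the tickets issued in completed rounds, and let $v_i=\sum_jf_{ij}S_{ij}$. We bound $\bar v-v$ round by round.

**Rounds with queries.** A copy adds at most one ticket per pair, since $m_j\le T$. Just after it does so, $I_{ij}\le DN_{ij}+1\le2DN_{ij}$. By (11) and $\bar f_{ij}\le1$, the error on each of these tickets is at most
$$4\sqrt{\ell/N_{ij}}\le4\sqrt{2D\ell/I_{ij}}.$$
The error of one pair in one round is thus at most $8\sqrt{2D\ell I_{ij}}$, where $I_{ij}$ now takes its final value. There are at most $nL^2$ combinations of a pair and a completed round, and at most $T$ tickets in all. By Cauchy–Schwarz, the total error is $O(\sqrt{D\ell nL^2T})=O(R)$.

**Rounds after an abandonment.** Step 1 gives $N_{ij}\ge\alpha_j/(2n)$ for frequent $j$. By (11),
$$\bar f_{ij}-f_{ij}\le\varepsilon\bar f_{ij}+\frac{6n\ell}{\varepsilon\alpha_j}.$$
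Since $m_j\le72H\alpha_j$, the second term contributes $O(Ln\ell H/\varepsilon)$ per round. By (12) this is $O(L^{3/2}\Delta)$, so the total over rounds is $O(R)$.

Put $\varepsilon'=\varepsilon$ if a round was abandoned, and $\varepsilon'=0$ otherwise. We have shown that
$$\sum_i\big((1-\varepsilon')\bar v_i-v_i\big)^+=O(R).$$

At the end, $N_{ij}\ge S_{ij}-U_{ij}$. By (1), the click counts differ from $f_{ij}N_{ij}$ by at most $\sqrt{nL\ell T}+nL\ell=O(R)$ in total. Combining these facts with (17) and Lemma B.2 gives
$$\mathrm{ALG}\ge(1-\varepsilon')^2\,\Gamma_\kappa\,\mathrm{OPT}-O(R).$$
If no round was abandoned, (15) finishes the proof.

Otherwise, note that $\Gamma_k=1-e^{-\Lambda(1/k)}$ for $k\geq 2$, and that $\Lambda'e^{-\Lambda}\ge\frac18$ on $[0,\frac12]$. Together with $\Gamma_1-\Gamma_2=\frac14$, this gives
$$\Gamma_\kappa-\Gamma_{\kappa+1}\ge\frac1{8\kappa(\kappa+1)}\ge\frac1{16L^2}=2\varepsilon.$$
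Hence $(1-\varepsilon)^2\Gamma_\kappa\ge\Gamma_{\kappa+1}$, and $\kappa+1\le\min\{K,L+1\}$ by (15). ∎

### B.4 Proof of Theorem 3.2

Give every resource revenue $1$ and capacity $c=T/n$. Draw a uniformly random chain
$$[n]=S_1\supset S_2\supset\dots\supset S_K,\qquad |S_k|=n(1-1/K)^{k-1}.$$
Let $f_{ik}=1$ for $i\in S_k$, and $f_{ik}=0$ otherwise.

The types arrive in the order $1,\dots,K$. For $k<K$ there are $c|S_k|/K=c|S_k\setminus S_{k+1}|$ customers of type $k$, and there are $c|S_K|$ customers of type $K$. This sequence has $K$ segments and does not depend on the chain. Assigning type $k<K$ to $S_k\setminus S_{k+1}$, and type $K$ to $S_K$, shows that $\mathrm{OPT}=T$.

Any policy earns at most $c|S_K|$ from the resources in $S_K$, and type-$K$ customers click on nothing else. While type $k<K$ is arriving, the policy's observations depend on the chain only through $S_1,\dots,S_k$. Given these sets, each resource in $S_k$ belongs to $S_K$ with probability $|S_K|/|S_k|$. Averaging over the chain,
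$$\mathbb E[\mathrm{ALG}]\le c|S_K|+\sum_{k<K}\frac{c|S_k|}K\Big(1-\frac{|S_K|}{|S_k|}\Big)=T-\frac{K-1}K\,c|S_K|=\Gamma_KT.$$
Some fixed chain therefore satisfies the same bound. ∎
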